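# Exact Approximation Thresholds for Joint Caching and Recommendations with Inner-Product Preferences and Fixed Distortion Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recommender system can raise the hit ratio of a cache by steering users towards cached items that they like almost as much as their favorites. Chatzieleftheriou, Karaliopoulos, and Koutsopoulos formulated this joint problem and gave a heuristic without an approximation guarantee. We determine the best guarantee available in their baseline model. It has one cache, $R$ equally weighted recommendations per user, a distortion tolerance $r\in(0,1)$, and preferences given by inner products over $M$ thematic categories. We treat $M$, $R$, $r$ and the maximum item size as constants, and we exclude ties at the end of a recommendation window. First, we prove that for $M\ge5$ and $R\ge2$ it is NP-hard to exceed the ratio $\tau_R=1-e^{-(R-1)}(R-1)^R/R!$ by any constant. Then, we give a polynomial-time algorithm with ratio $\tau_R-\varepsilon$ for every $M$ and $R$. Finally, we give an approximation scheme for $M\le4$. Unless P = NP, the threshold is therefore $1$ when $M\le4$ or $R=1$, and $\tau_R$ otherwise. The same classification holds for Euclidean cosine similarity, except that the case $M=4$, $R\ge2$ remains open.

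**Index Terms**—content caching, recommender systems, preference distortion, approximation algorithms, hardness of approximation

## 1 Introduction

A cache at the network edge is useful only when the requests of different users overlap. Recommendations influence these requests, so a provider that controls both mechanisms can create some of the overlap itself. It must do so without straying far from what each user wants.

The Joint Caching and Recommendations Problem (JCRP) of [1] formalizes this trade-off. Users and items are described by feature vectors over thematic categories. A distortion tolerance determines a window of items that may be recommended to each user. The problem is NP-hard, and [1] addresses it with a heuristic, CawR, whose approximation ratio is left unanalyzed.

*Motivation.* If the windows are regarded as arbitrary sets, the JCRP is essentially maximum multi-coverage. For unit-size items, that problem has approximation threshold $\rho_R=1-e^{-R}R^R/R!$ [3], [4]. The windows of [1] are far from arbitrary, however. Its experiments use 8 or 19 categories, tolerances such as 0.01 and 0.1, and item sizes of at most 4, all independent of the catalogue size. How much does this structure help?

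It gives each user one cache hit almost for free, because a bounded number of items meets all windows. One might expect the other $R-1$ hits to come just as cheaply. The obstacle is the distortion measure of [1], which compares *sums* of $R$ preferences. A single outstanding item can use up nearly the whole tolerance, and the window then depends on minute differences among the remaining items. We show that, from five categories onwards, the other $R-1$ hits are as hard to obtain as they are without any structure.

*Our Contributions.* The following statements hold under the model and assumptions of Section 2, with inner-product preferences.

- We prove in Section 3 that, for every fixed tolerance, $M\ge5$ and $R\ge2$, it is NP-hard to approximate the JCRP within $\tau_R+\varepsilon$, where
$$\tau_R=1-\frac{e^{-(R-1)}(R-1)^R}{R!}.$$
- We attain the ratio $\tau_R-\varepsilon$ in Section 4. Since $\tau_R>\rho_R$, this passes the limit for general multi-coverage. Since $\tau_1=1$, it is a polynomial-time approximation scheme (PTAS) when $R=1$.
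- We give a PTAS for $M\le4$ and every fixed $R$ in Section 5. Its main ingredient is a separator that places $R$ points in every halfspace meeting both of its sides.
- We show in Section 6 that, for $r<1/R$, CawR has no constant guarantee even with three categories.

## 2 System Model

### 2.1 Cache, Content, and Users

We follow [1]. There is a catalogue $\mathcal I$, a set of users $\mathcal U$, and a cache of integer capacity $C$. Item $i$ has size $L_i\in\{1,\dots,L\}$, and $\ell(P)$ denotes the total size of a set $P$. Each item has a feature vector $\mathbf f^i$ and each user a feature vector $\mathbf f_u$. These vectors have $M$ non-negative rational entries that sum to one.

### 2.2 Content Preferences of Users

The preference $p_u(i)$ is proportional to a similarity $a_{ui}$ and is normalized to sum to one over the catalogue. The denominator of the similarity formula in [1, Section 2.2] equals one, so that formula reads
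$$a_{ui}=\langle \mathbf f_u,\mathbf f^i\rangle .$$
This is our default. Because [1] calls the formula cosine similarity, we also treat the *Euclidean cosine* $\langle \mathbf f_u,\mathbf f^i\rangle/(\|\mathbf f_u\|_2\|\mathbf f^i\|_2)$. In that case, our algorithms round the $p_u(i)$ after computing the windows, at negligible loss.

### 2.3 Engineering the User Recommendations

Let $p_u^{(1)}\ge p_u^{(2)}\ge\cdots$ be the sorted preferences of user $u$. For $k\ge R$, the distortion is
$$\Delta_u(k)=1-\frac{p_u^{(k-R+1)}+\dots+p_u^{(k)}}{p_u^{(1)}+\dots+p_u^{(R)}}. \tag{1}$$
The window $W_u$ consists of the top $K_u=\max\{k:\Delta_u(k)\le r\}$ items. The system recommends $R$ items from $W_u$. With probability $w_u\in(0,1]$, the user requests one of them uniformly at random, which is the baseline rule of [1, Equation (21)]. Otherwise the request follows $p_u$.

**Assumption 2.1.** *The parameters $M$, $R$, $L$ and the rational tolerance $r\in(0,1)$ are constants.*

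**Assumption 2.2.** *Windows are unambiguous: no user's preference for an item inside the window equals that for an item outside it.*

## 3 The Joint Caching and Recommendations Problem

Given a placement $P$, it is optimal to recommend as many cached window items as possible. Put $\varphi(t)=\min(t,R)/R$. The JCRP asks to maximize
$$F(P)=\sum_{u\in\mathcal U}\Big[w_u\,\varphi(|P\cap W_u|)+(1-w_u)\sum_{i\in P}p_u(i)\Big] \tag{2}$$
subject to $\ell(P)\le C$. The cache hit ratio is $F(P)/|\mathcal U|$. Our results also hold if the inner sum is restricted to $W_u$, as in [1, Equation (6)]. As a function of the placement alone, $F$ is monotone and submodular (compare [2]).

Throughout, $d=R-1$. For $d\ge1$, define
$$\psi(t)=\frac{\min(t,d)}{d},\qquad G(t)=\mathbb E\,\psi(\mathrm{Poisson}(dt)).$$
We have $G(0)=0$ and $G'(t)=\Pr[\mathrm{Poisson}(dt)<d]$. Hence $G$ is increasing and concave, and it tends to $1$. Moreover, $G(1)=\rho_d$, and
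$$\tau_R=\frac{1+d\rho_d}{R}. \tag{3}$$

### 3.1 Problem Complexity and Approximability Properties

**Proposition 3.1.** *Fix $M\ge5$, $R\ge2$, rational numbers $r\in(0,1)$ and $w\in(0,1]$, and $\varepsilon>0$. Under either similarity, it is NP-hard to approximate the JCRP within $\tau_R+\varepsilon$. This holds even if all items have unit size and $w_u=w$ for all users.*

The proof has three steps. We start from a multi-coverage instance with demand $d$. We then turn it into an instance whose sets are described by pairs of digit strings. Finally, we realize these sets as windows of tolerance exactly $r$.

### 3.2 A Regular Multi-Coverage Instance

The first step adapts the gadgets of [5], [7], [4]. We include a proof because we need constant degrees and a bound that holds at every budget.

**Proposition 3.2.** *For every $d\ge1$ and $\varepsilon>0$, there is a constant $D$ with the following property. Consider an integer $k$ and a hypergraph $(V,E)$, with repeated edges allowed, in which all degrees equal $D$ and all edges have at most $D$ vertices. It is NP-hard to distinguish:*

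*(Y) some $k$ vertices meet every edge in at least $d$ vertices;*

*(N) every $S\subseteq V$ satisfies $\mathbb E_{e\in E}\,\psi(|S\cap e|)\le G(|S|/k)+\varepsilon$.*

**Proof.** We use the regular form of Label Cover [5], [6]. An instance is a simple biregular bipartite graph $(X,Y)$ with a map $\pi_{xy}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies edge $xy$ if $\pi_{xy}$ sends the label of $x$ to that of $y$. For any $\delta>0$ and $h$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\delta$ fraction can. The degrees and alphabets are constants, and the degree in $Y$ is at least $h$.

Choose $t_0\ge1$ with $G(t_0)\ge1-\varepsilon$. Put $\eta=\varepsilon/3$, take an integer $h\ge\max(2,t_0d^2/\eta)$, and let $\delta=\eta^3/(h^4t_0^2)$.

Set $V=X\times\Sigma$ and $k=|X|$. A *star* is a node $y\in Y$ with an ordered list $x_1,\dots,x_h$ of distinct neighbors, its leaves. For every star and every map $\chi$ from $\Sigma'$ to the $d$-subsets of $\{1,\dots,h\}$, create the edge
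$$\{(x_i,\sigma): i\in\chi(\pi_{x_iy}(\sigma))\}.$$
The degrees are equal and constant, and the edge sizes are bounded. Repeating every edge equally often makes the degree an upper bound on the sizes. A labeling that satisfies all constraints gives $k$ vertices meeting each edge in exactly $d$ vertices.

Now suppose that at most a $\delta$ fraction can be satisfied. Fix $S$ and let $t=|S|/k$. We may assume $t\le t_0$. For a uniformly random star, let $n$ count the elements of $S$ on its leaves. Then $\mathbb En=ht$, so $n>ht_0/\eta$ with probability at most $\eta$.

Call a star *colliding* if elements of $S$ on two different leaves have the same projection. Label each $x$ with a uniformly random $\sigma$ such that $(x,\sigma)\in S$, if there is one, and arbitrarily otherwise. A colliding star with $n\le ht_0/\eta$ then has two leaves whose labels project equally with probability at least $(\eta/(ht_0))^2$.

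For any fixed labeling of $X$, two specified leaves of a random star project equally with probability at most $\delta$. Otherwise, giving each $y$ its most frequent projection would satisfy too many edges. Hence a star collides with probability at most $\eta+h^2\delta(ht_0/\eta)^2=2\eta$.

In a non-colliding star, group the $n$ elements by projection. Over random $\chi$, the groups enter the edge independently, each with probability $d/h$. By concavity,
$$\psi(c+\xi_1+\dots+\xi_\mu)\ge\frac1\mu\sum_{l=1}^\mu\psi(c+\mu\xi_l).$$
Thus, splitting a group into independent elements cannot decrease the expected value. That value is therefore at most $\mathbb E\,\psi(\mathrm{Binomial}(n,d/h))$. Le Cam's inequality bounds the total variation distance between $\mathrm{Binomial}(n,p)$ and $\mathrm{Poisson}(np)$ by $np^2$, so the value is at most $G(n/h)+nd^2/h^2$. Averaging over stars with Jensen's inequality gives at most $G(t)+t_0d^2/h+2\eta\le G(t)+\varepsilon$. □

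### 3.3 Describing the Sets by Digits

Take an instance from Proposition 3.2. Name its edges by distinct elements of $\Gamma=\mathbb F_2^g$, where $q=2^g$ satisfies $|E|\le q\le2|E|$ and $q\ge2$. Put $m=1+\lceil D^2/\varepsilon^2\rceil$.

For $1\le j\le m$, a *level-$j$ node* is a tuple
$$(a_1,\dots,a_j;\ b_j,\dots,b_m)\in\Gamma^{m+1}\quad\text{with } a_j+b_j\in E.$$
Its edge is $a_j+b_j$.

For $2\le j\le m$, a *level-$j$ block* is a tuple $(a_1,\dots,a_{j-1};\ b_j,\dots,b_m)\in\Gamma^m$. Adding a digit $b_{j-1}$ gives its *entrances*, which are nodes of level $j-1$. Adding a digit $a_j$ gives its *exits*, which are nodes of level $j$. A block has one entrance and one exit for each edge. Every node below level $m$ is an entrance of exactly one block, and every node above level 1 is an exit of exactly one block.

For each block and each $v\in V$, a *switch* is a bijection between the $D$ entrances and the $D$ exits whose edges contain $v$.

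A *copy* of $v$ is specified by a level-1 node whose edge contains $v$. It travels through the levels along the switches of $v$, and so acquires strings $a_1\dots a_m$ and $b_1\dots b_m$. Each vertex has $Dq^m$ copies.

Let $N_u$ be the set of copies passing through node $u$. It contains exactly one copy of each vertex of the edge of $u$. It is also exactly the set of copies whose digits agree with those of $u$. Let $\mathcal U$ be the set of nodes at levels $2,\dots,m$, and put $k'=kDq^m$.

**Proposition 3.3.** *The switches can be chosen in deterministic polynomial time so that the following holds. In case (Y), some $k'$ copies meet every $N_u$ at least $d$ times. In case (N), every set $P$ of copies satisfies*
$$\mathbb E_{u\in\mathcal U}\,\psi(|P\cap N_u|)\le G(|P|/k')+2\varepsilon.$$

**Proof.** In case (Y), take all copies of the $k$ vertices.

For case (N), let $y_\beta(v)$ be the fraction of the $D$ copies of $v$ in block $\beta$ that belong to $P$. Let $\Psi_e(y)=\mathbb E\,\psi(|S\cap e|)$, where $S$ contains each $v$ independently with probability $y(v)$. Condition (N) and the concavity of $G$ give
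$$\mathbb E_e\Psi_e(y_\beta)\le G\Big(\frac1k\sum_v y_\beta(v)\Big)+\varepsilon .$$
On each level, $\sum_vy_\beta(v)$ has average $|P|/(Dq^m)$. Hence the average of $\Psi_e(y_\beta)$ over all pairs $(\beta,e)$ is at most $G(|P|/k')+\varepsilon$.

Let $u(\beta,e)$ be the exit of $\beta$ with edge $e$. It remains to choose the switches so that, for every $P$, the errors
$$\psi(|P\cap N_{u(\beta,e)}|)-\Psi_e(y_\beta) \tag{4}$$
sum to at most $\varepsilon|\mathcal U|$.

*Splitting the errors into cells.* Fix $e$, and let $\Gamma_e$ be the subspace spanned by the names of the edges that meet $e$. Its dimension is at most $D^2$. The *class* of a block is the sequence of cosets modulo $\Gamma_e$ of its $m$ digits. A copy of $v\in e$ has $a_j+b_j\in\Gamma_e$ for every $j$, so all the blocks it visits have the same class.

A *cell* consists of the terms (4) with one edge $e$ and one class. It has $n_1=(m-1)|\Gamma_e|^m$ terms. These depend on the membership in $P$ of a fixed set of $n_2\le D^2|\Gamma_e|^m$ copies, and on a bounded number of switches. Define the error of the cell as the maximum of the sum of its terms over the $2^{n_2}$ membership patterns.

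*Random switches.* Choose the switches independently and uniformly. Fix a cell and a membership pattern, and reveal the switches block by block in order of level.

When $\beta$ is reached, $y_\beta$ is already determined. The copy of each $v\in e$ that leaves through exit $e$ is uniform among $D$ copies, independently for different $v$. Therefore (4) has conditional mean zero and lies in an interval of length one.

By Hoeffding's lemma, the sum $T$ of the cell's terms satisfies $\mathbb Ee^{\lambda T}\le e^{\lambda^2n_1/8}$. The expected error of the cell is thus at most
$$\min_{\lambda>0}\Big(\frac{n_2\ln2}{\lambda}+\frac{\lambda n_1}{8}\Big)=\sqrt{\frac{n_1n_2\ln 2}{2}}\le\varepsilon n_1 .$$
So the cell errors have expected sum at most $\varepsilon|\mathcal U|$.

*Deterministic switches.* There are polynomially many cells, and the conditional expected error of each can be computed by an enumeration of constant size. We fix the switches one at a time without increasing the conditional expectation of the sum. □

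### 3.4 Realizing the Windows with Five Categories

**Proof of Proposition 3.1.** We use the preceding construction with $d=R-1$ and a small accuracy $\varepsilon'$. If an edge has fewer than $d$ vertices, case (Y) is excluded at once. We may therefore assume $|N_u|\ge d$ for all $u$.

The users are the nodes in $\mathcal U$, and $C=k'+1$. The catalogue consists of the copies, $n_0=\lceil 2RC/((1-r)\varepsilon')\rceil$ dummy items, and one special item $\star$. We call the items other than $\star$ *ordinary*.

*Positions.* Read the digits as integers in $\{0,\dots,q-1\}$, and let $Q=\lceil10Rq/r\rceil$. Give a copy the coordinates
$$x=\sum_{j=1}^m a_jQ^{-j},\qquad y=\sum_{j=1}^m b_jQ^{-(m+1-j)}.$$
Both lie in $[0,1/20]$. If two such numbers agree in their first $j$ digits, they differ by at most $Q^{-j}/(10R)$. Otherwise they differ by at least $0.95\,Q^{-j}$. Dummy items have $x=y=1/4$.

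Let $c(x)=(1-x^2,\,2x)/(1+x^2)$, a unit vector. For $x,x'\in[0,1/4]$,
$$1-\langle c(x),c(x')\rangle=\frac{2(x-x')^2}{(1+x^2)(1+x'^2)}\in\big[(x-x')^2,\ 2(x-x')^2\big].$$

For a level-$j$ user $u$, let $(x_u,y_u)$ be the position of one member of $N_u$. Put $A_u=Q^{2j}$, $B_u=Q^{2(m+1-j)}$ and $\Lambda_u=A_u+B_u$. For an ordinary item $i$, define
$$\lambda_u(i)=\Lambda_u-A_u\langle c(x_u),c(x_i)\rangle-B_u\langle c(y_u),c(y_i)\rangle .$$
The estimates above give $0\le\lambda_u(i)\le\Lambda_u/8$ and
$$\lambda_u(i)\le\frac1{4R}\ \text{ if } i\in N_u,\qquad \lambda_u(i)\ge\frac12\ \text{ otherwise}. \tag{5}$$
Let $T_u$ be the sum of the $d$ largest values of $\Lambda_u-\lambda_u(i)$.

*Feature vectors.* Up to a positive factor that depends only on $u$, we give each ordinary item the similarity $\Lambda_u+t_u-\lambda_u(i)$ and give $\star$ the similarity $s_u+t_u$. We require $t_u\ge0$, $s_u>\Lambda_u$ and
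$$(1-r)(s_u+T_u+Rt_u)=R(\Lambda_u+t_u)-\tfrac14. \tag{6}$$

For the inner product, let $\theta=(1-r)/(4R)$. An ordinary item has first four entries $\theta c(x_i),\theta c(y_i)$, and a fifth entry that makes the sum one. Item $\star$ has vector $(\frac12,0,\frac12,0,0)$. User $u$ has a vector proportional to
$$\theta^{-1}\big(A_uc(x_u),\,B_uc(y_u),\,0\big)+t_u(1,1,1,1,1).$$
The first entries of $c(x_u)$ and $c(y_u)$ exceed $1/2$, so $s_u\ge\Lambda_u/(4\theta)=R\Lambda_u/(1-r)$. Hence the linear equation (6) has a non-negative solution $t_u$.

For the Euclidean cosine, the ordinary items, the item $\star$ and user $u$ have vectors proportional, respectively, to
$$\big(\tfrac35c(x_i),\tfrac45c(y_i),0\big),\qquad(0,0,0,0,1),\qquad\big(\tfrac53A_uc(x_u),\tfrac54B_uc(y_u),s_u\big).$$
Here $t_u=0$, and we solve (6) for $s_u$. Since $T_u\le d\Lambda_u$, we get $s_u-\Lambda_u\ge(rR\Lambda_u-\frac14)/(1-r)>0$.

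In both cases the entries are non-negative rationals of polynomial length. For $M>5$, append zeros.

*Windows.* User $u$ ranks $\star$ first, then the items of $N_u$, and then all others. The left side of (6) is $1-r$ times the sum of the top $R$ similarities.

By (5), any $R$ members of $N_u$ have total similarity at least the right side of (6). Any $R$ ordinary items that include a non-member have a smaller total. Since $|N_u|+1\ge R$, definition (1) gives
$$W_u=\{\star\}\cup N_u .$$
By (5), Assumption 2.2 holds.

*The gap.* In case (Y), cache $\star$ and the $k'$ copies of Proposition 3.3. This gives $F\ge w|\mathcal U|$.

In case (N), first consider the inherent demand. By (6), every similarity is at most $R(\Lambda_u+t_u)/(1-r)$. Every dummy has similarity at least $(\Lambda_u+t_u)/2$. Thus $p_u(i)\le2R/((1-r)n_0)$, and the inherent demand contributes at most $\varepsilon'$ per user.

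For the recommendations, we have
$$\varphi(|P\cap W_u|)\le\frac{1+d\,\psi(|P\cap N_u|)}{R}.$$
The cache holds at most $k'+1$ copies, and $k'\ge2^m\ge1/\varepsilon'$. By concavity, $G(1+1/k')\le\rho_d+\varepsilon'$. Proposition 3.3 and (3) now give
$$F(P)\le w|\mathcal U|\,(\tau_R+3\varepsilon'+\varepsilon'/w).$$
Taking $\varepsilon'<\varepsilon w/4$ completes the proof. □

## 4 An Algorithm for the Joint Caching and Recommendations Problem

### 4.1 Description of the Algorithm

The algorithm reserves space for a small set that meets every window and fills the rest of the cache by rounding a linear program. It uses two subroutines. The first is the grid construction familiar from regret-minimizing sets [10].

**Proposition 4.1.** *Under either similarity, one can find in polynomial time a set $Z$ of at most $z=(\lfloor M/r\rfloor+1)^M$ items that meets every window.*

**Proof.** Up to a user-dependent factor, $a_{ui}=\langle\mathbf f_u,\mathbf v_i\rangle$, where $\mathbf v_i$ is $\mathbf f^i$ or its Euclidean normalization. Let $\mu_j=\max_i\mathbf v_i(j)$, and ignore coordinates with $\mu_j=0$. Divide coordinate $j$ into intervals of length $r\mu_j/M$, and keep one item from each non-empty grid cell.

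Let $a^*$ be the largest similarity of user $u$. Non-negativity gives $\mathbf f_u(j)\mu_j\le a^*$ for every $j$. The item kept from the cell of the user's favorite therefore has similarity at least $(1-r)a^*$. Either its rank $k$ is at most $R$, or (1) gives $\Delta_u(k)\le r$. In both cases it lies in $W_u$. □

**Proposition 4.2.** *Let $\ell(P)\le s$, with $s>0$, and let $0\le C'\le s$. One can trim $P$ in polynomial time to a subset $P'$ such that*
$$\ell(P')\le C',\qquad F(P')\ge\frac{C'-L}{s}F(P),$$
*and either $P'=P$ or $\ell(P')>C'-L$.*

**Proof.** Suppose $\ell(P)>C'$, since otherwise we keep $P$. Insert the items of $P$ in any order, and let $\mu_i$ be their marginal values. These sum to $F(P)$. By submodularity, $F(P')\ge\sum_{i\in P'}\mu_i$ for every $P'\subseteq P$. Sort the items by decreasing $\mu_i/L_i$ and keep the longest prefix that fits. Its size exceeds $C'-L$, and its value per unit size is at least the average. □

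Let $\tilde F(y)$ be the expected value of $F$ when each item $i$ is cached independently with probability $y_i$. It can be computed by dynamic programming on the number of cached items in each window.

**Algorithm 1.** Reserve and Round

**Input:** A JCRP instance and an accuracy $\varepsilon\in(0,1)$.
**Output:** A feasible placement.

*Step 1:* If $C\le(z+3)L/\varepsilon$, enumerate all placements and return the best. Otherwise compute $Z$.

*Step 2:* Solve the linear program
$$\max\ \sum_u\Big[w_u\,\varphi\Big(\sum_{i\in W_u}y_i\Big)+(1-w_u)\sum_iy_ip_u(i)\Big]$$
over $y\in[0,1]^{\mathcal I}$, subject to $\sum_iL_iy_i\le C$ and $y_i=1$ for $i\in Z$.

*Step 3:* While two coordinates are fractional, vary them with $\sum_iL_iy_i$ held fixed, and move to the endpoint with the larger $\tilde F$. Round up the last fractional coordinate, if there is one. Trim the resulting set to capacity $C$.

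### 4.2 Complexity and Guarantee of the Algorithm

**Proposition 4.3.** *Under Assumptions 2.1 and 2.2 and either similarity, Algorithm 1 runs in polynomial time for fixed $\varepsilon$ and has ratio at least $(1-\varepsilon)^2\tau_R$.*

**Proof.** Step 1 enumerates sets of bounded cardinality. Each move in Step 3 makes another coordinate integral. The running time is therefore polynomial.

Suppose that Step 2 is reached. Trim an optimal placement to capacity $C-zL$ and add $Z$. This shows that the linear program has value at least $(1-\varepsilon)\mathrm{OPT}$.

Fix a user and an item of $Z\cap W_u$. Under independent rounding, the number $X$ of other cached window items is a sum of independent Bernoulli variables. Let $\lambda$ be its mean. A concave function has at least as large an expectation at $X$ as at $\mathrm{Poisson}(\lambda)$ [4, Lemma 2.2]. For $d\ge1$ and $\mu=\min(\lambda,d)$, it follows that
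$$\mathbb E\min(X,d)\ge d\,G(\lambda/d)\ge\rho_d\,\mu .$$
The user's expected recommendation term, divided by the corresponding term of the program, is thus at least
$$\frac{1+\rho_d\mu}{1+\mu}\ge\frac{1+\rho_dd}{1+d}=\tau_R .$$
For $d=0$ the two terms are equal. The inherent demand is preserved in expectation. Hence $\tilde F(y)\ge(1-\varepsilon)\tau_R\mathrm{OPT}$.

Step 3 is pipage rounding [11]. By submodularity, $\tilde F$ is convex along each line used, so no move decreases it. Rounding up gives a set of size at most $C+L$. Trimming retains a fraction $(C-L)/(C+L)\ge1-\varepsilon$ of its value. □

## 5 Properties of the Problem with at Most Four Categories

Suppose that $M\le4$ with the inner product, or $M\le3$ with the Euclidean cosine. The vectors $\mathbf v_i$ then lie in a three-dimensional affine space. By Assumption 2.2, each window is strictly separated by a plane from the other items.

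For the analysis, we may therefore perturb the items into general position in $\mathbb R^3$, with each window still cut out by a closed halfspace.

### 5.1 Separating the Catalogue

**Proposition 5.1.** *Fix $R$. Every sufficiently large set $X$ of $n$ points in general position in $\mathbb R^3$ has a partition into $X_1,Z,X_2$ with $|X_1|,|X_2|\le2n/3$ and $|Z|\le n^{2/3}$, such that every closed halfspace meeting both $X_1$ and $X_2$ contains at least $R$ points of $Z$.*

**Proof.** *An inner polytope.* Let $\lambda=\lceil4R\ln n\rceil$, and color the points independently and uniformly with $R$ colors. Consider the open halfspaces that are bounded by a plane through three points and contain at least $\lambda$ points. There are at most $n^3$ of them, and each misses some color with probability at most $Rn^{-4}$. Fix a coloring in which none misses a color.

Each color class has at least four points, since otherwise a plane containing the class would contradict this choice. The convex hulls of the classes have at most $2n$ facets in total. The closed outer side of each facet contains at most $\lambda+2$ points.

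Let $o$ be a centerpoint of $X$, so that every closed halfspace containing $o$ has at least $n/4$ points. For large $n$, the point $o$ is interior to all the hulls. Move each facet plane inwards by a tiny generic amount, and intersect the inner sides. We obtain a polytope $\Pi$ with these properties:

- it lies in all $R$ hulls and has $o$ in its interior;
- it has at most $4n$ vertices, each on exactly three facets;
- at most $\lambda+2$ points of $X$ lie beyond any one facet.

By Carathéodory's theorem, each $x\in\Pi$ lies in the hull of at most four points of each color. Call these points the *guards* of $x$. A halfspace containing $x$ contains at least $R$ of its guards, one of each color.

*An auxiliary graph.* Triangulate the facets of $\Pi$ without adding vertices. This gives a planar graph. For each $p\in X\cap\Pi$, add a node at $p$. Join it to the corners of a boundary triangle whose convex hull with $o$ contains $p$. The resulting graph has at most $5n$ nodes. It has no $K_5$ minor, because it is obtained from a planar graph by gluing copies of $K_4$ along triangles.

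For $p\in X\cap\Pi$, let $V_p$ consist of the node of $p$. For $p\in X\setminus\Pi$, let $V_p$ consist of the vertices of the facets that $p$ lies beyond. These visible facets form a connected region, so every $V_p$ is connected. Each node belongs to at most $3(\lambda+2)$ of these sets. For each $p$, put one unit of weight on some node of $V_p$.

By the separator theorem of [12], the nodes of a weighted $K_5$-minor-free graph of order $N$ can be split into $N_1,\Sigma,N_2$ as follows. We have $|\Sigma|=O(\sqrt N)$, no edge joins $N_1$ to $N_2$, and each of $N_1,N_2$ has at most two thirds of the weight.

Let $Z$ contain the guards of $o$, the guards of the nodes in $\Sigma$, and every $p$ for which $V_p$ meets $\Sigma$. Then $|Z|=O(R^2\sqrt n\log n)$, which is at most $n^{2/3}$ for large $n$. Each remaining point $p$ has $V_p\subseteq N_j$ for one $j$, and we put it in $X_j$.

*Crossing halfspaces.* Let a closed halfspace $W$ contain $p_1\in X_1$ and $p_2\in X_2$. If $o\in W$, the guards of $o$ suffice. So assume $o\notin W$.

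Suppose first that $W$ misses $\Pi$. Take a vertex $x$ of $\Pi$ nearest to $W$. The normal pointing into $W$ is a non-negative combination of the outer normals of the three facets at $x$. Every point of $W$ therefore lies beyond one of these facets. This gives $x\in V_{p_1}\cap V_{p_2}$, a contradiction.

Hence $W$ meets $\Pi$. The vertices of a polytope that lie in a halfspace induce a connected subgraph. Every added node in $W$ is adjacent to one of them, because $o\notin W$. So all nodes in $W$ induce a connected subgraph.

Each $V_{p_j}$ contains a node in $W$. This is clear if $p_j\in\Pi$. Otherwise, a segment from $p_j$ to $W\cap\Pi$ enters $\Pi$ through a facet visible from $p_j$, and some vertex of that facet lies in $W$.

Thus a path of nodes in $W$ joins $N_1$ to $N_2$. It contains a node of $\Sigma$, whose guards supply $R$ points of $Z\cap W$. □

We apply the separator recursively, in the manner of [13].

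**Proposition 5.2.** *For every $R$ and $\eta\in(0,1)$ there is a constant $b$ with the following property. Every finite set $X$ in general position in $\mathbb R^3$ is a union of non-empty sets $Y_1,\dots,Y_p$ of size at most $b$, with $\sum_j|Y_j|\le(1+\eta)|X|$. Let $B_j$ be the set of points of $Y_j$ that also lie in another set, and let $I_j=Y_j\setminus B_j$. Then $\sum_j|B_j|\le2\eta|X|$, and every closed halfspace $W$ meeting $I_j$ satisfies*
$$W\cap X\subseteq Y_j\quad\text{or}\quad|W\cap B_j|\ge R. \tag{7}$$

**Proof.** Starting from $X$, replace any set of size $n>b$ by the sets $X_1\cup Z$ and $X_2\cup Z$ of Proposition 5.1. For large $b$, each has size at most $3n/4$, and together they have size at most $n(1+n^{-1/3})$. Sizes decrease geometrically along each branch. The final total is therefore at most $|X|\exp(O(b^{-1/3}))\le(1+\eta)|X|$. A point in $\mu\ge2$ final sets contributes $\mu\le2(\mu-1)$ to $\sum_j|B_j|$, which gives the second bound.

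Suppose that $W$ contains $x\in I_j$ and that $W\cap X\not\subseteq Y_j$. On the branch leading to $Y_j$, consider the last split that discards a point of $W$. The point $x$ is never duplicated, so it is not in the separator of that split. Hence $W$ meets both sides and contains $R$ separator points. These points survive to $Y_j$ and also appear in the other branch, so they lie in $B_j$. □

### 5.2 Performance of Local Search

The analysis follows the framework of [14], [15], including the balancing of exchanges in [15]. Property (7) allows it to handle $R$ hits per user.

**Proposition 5.3.** *Under Assumptions 2.1 and 2.2, the JCRP has a PTAS for $M\le4$ with the inner product, and for $M\le3$ with the Euclidean cosine.*

**Proof.** We fix constants $\eta$, $b$, $T$ and $C_0\ge2L$ at the end, with $b$ given by Proposition 5.2. If $C\le C_0$, we enumerate all placements. If the whole catalogue fits, we cache it.

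Otherwise, start from a maximal feasible placement $A$ containing the best single item. Look for a feasible placement that differs from $A$ in at most $(L+1)bT+L$ items and has value greater than $(1+1/C)F(A)$. If one exists, extend it to a maximal feasible placement and repeat. The initial value is at least $\mathrm{OPT}/|\mathcal I|$, and $C\le L|\mathcal I|$, so the search takes polynomial time. At termination, $\ell(A)>C-L$.

*Balancing the exchanges.* Let $O$ be optimal, and apply Proposition 5.2 to $X=A\cup O$. Then $|X|\le2C$ and $p\le4C$. Put
$$d_j=\ell(O\cap I_j)+\ell(B_j)-\ell(A\cap I_j).$$
We have $|d_j|\le Lb$ and
$$\sum_jd_j\le\ell(O)-\ell(A)+2L\sum_j|B_j|\le\Theta,\qquad\text{where }\Theta=L+8L\eta C .$$

Subtract their mean from the $d_j$. By always choosing next a term whose sign opposes the current sum, we can order them so that all partial sums lie in $[-2Lb,2Lb]$. Cut this order into groups of $T$ consecutive indices, the last possibly shorter. Each group $\gamma$ satisfies
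$$\sum_{j\in\gamma}d_j\le x_\gamma,\qquad\text{where }x_\gamma=|\gamma|\Theta/p+4Lb .$$

Write $I_\gamma$ and $B_\gamma$ for the unions over the group, and let
$$A_\gamma=(A\setminus I_\gamma)\cup(O\cap I_\gamma)\cup B_\gamma .$$
This set differs from $A$ in at most $bT$ items, and its size is at most $C+\min(x_\gamma,LbT)$. Trimming it to capacity $C$ therefore gives a placement examined by the search. By Proposition 4.2,
$$F(A_\gamma)\le\Big(1+\frac1C\Big)\frac{C+x_\gamma}{C-L}F(A)\le\Big(1+\frac{5(x_\gamma+L)}C\Big)F(A). \tag{8}$$

*The total gain.* We claim that
$$\sum_\gamma\big[F(A_\gamma)-F(A)\big]\ge F(O)-F(A). \tag{9}$$
It suffices to check each summand of (2).

Consider the indicator that item $i$ is cached. If $i\in I_\gamma$, only group $\gamma$ changes it, and gives it its value in $O$. If $i$ lies in some $B_\gamma$, that group caches it and no group removes it. Items outside $X$ contribute nothing.

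Now consider $f(P)=\varphi(|P\cap W|)$ for a window $W$. A group with $W\cap I_\gamma=\emptyset$ has non-negative gain. By (7), one of three cases holds.

(c1) For some $\gamma$, the window meets $I_\gamma$ and $W\cap X\subseteq I_\gamma\cup B_\gamma$. Then $f(A_\gamma)\ge f(O)$, and $W$ meets no other $I_{\gamma'}$.

(c2) The window meets some $I_\gamma$, and every such group has $|W\cap B_\gamma|\ge R$. Each of these groups has $f(A_\gamma)=1$. So all gains are non-negative, and one is at least $f(O)-f(A)$.

(c3) The window meets no $I_\gamma$. Then the sets $B_\gamma$ cover $W\cap X$. By submodularity, the gains sum to at least $f(X)-f(A)\ge f(O)-f(A)$.

This proves (9).

There are at most $4C/T+1$ groups. Combining (8) and (9),
$$F(O)-F(A)\le5\Big(8L\eta+\frac{20Lb}{T}+\frac{6Lb}{C}\Big)F(A).$$
Choose $\eta$ small, then $b$, and then $T$ and $C_0$ large. The right side becomes at most $\varepsilon F(A)$. □

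## 6 Comparison with Earlier Algorithms

Table 1 collects the thresholds. The parameter settings in the experiments of [1] fall in its last row.

**TABLE 1.** Approximation thresholds, assuming P ≠ NP (the last two rows use inner-product preferences)

| | $R=1$ | $R=2$ | $R=3$ | $R=5$ | $R=10$ |
|---|---|---|---|---|---|
| General multi-coverage [3], [4] | 0.632 | 0.729 | 0.776 | 0.825 | 0.875 |
| JCRP, $M\le4$ | 1 | 1 | 1 | 1 | 1 |
| JCRP, fixed $M\ge5$ | 1 | 0.816 | 0.820 | 0.844 | 0.881 |

CawR provisionally recommends each user's top $R$ items. It fills the cache by solving a knapsack problem on the resulting demand, and only then amends the recommendations. This can fail in a setting that has a PTAS.

**Proposition 6.1.** *Let $M=3$, $0<r<1/R$ and $w_u=w>0$, with unit sizes and inner-product preferences. The ratio of CawR, with its knapsack step solved exactly, can be arbitrarily close to zero.*

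**Proof.** Let $C=R$ and $n_0=\lceil4/w\rceil$. For each of $N$ distinct rational values $s\in(0,\delta]$, create one user and $R$ items, with respective vectors
$$\Big(0,\frac{1+s}2,\frac{1-s}2\Big)\quad\text{and}\quad\Big(s^2,\frac{1-s^2}2+s,\frac{1-s^2}2-s\Big).$$
The similarity between user $s$ and item $t$ is $(1+s^2-(t-s)^2)/2$, so each of these users has a different top-$R$ list. Add a second kind of users and items: $n_0$ users and $R$ items with vector $(1,0,0)$.

For small $\delta$, independent of $N$, each user's window consists exactly of the items of the same kind. An item of the first kind has provisional demand at most $3/R$. An item of the second kind has demand at least $n_0w/R\ge4/R$. CawR thus caches the second kind and obtains at most $n_0$. Any $R$ items of the first kind obtain at least $wN$. □

## 7 Model Extensions and Future Work

With the Euclidean cosine, our results determine the threshold except when $M=4$ and $R\ge2$. There we know only that $\tau_R-\varepsilon$ is achievable.

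Proposition 3.1 treats the tolerance as a hard constraint, and its instances are tuned to $r$ through (6). It says nothing about algorithms allowed to exceed the tolerance slightly. Our algorithms also have large constants, and we make no claim about their practical running time. Position-dependent recommendation weights and overlapping cells are outside our model.

## 8 Related Work

The model and CawR are due to [1]. Approximation guarantees for related joint formulations appear in [16], which uses soft cache hits, and in [2], which combines streaming and recommendation quality. The latter obtains a submodular placement problem by first optimizing the recommendations.

For general multi-coverage, [3] obtains the ratio $\rho_R$, and [4] proves the matching NP-hardness. Our rounding analysis is theirs, applied after one item of every window has been secured.

In geometric coverage, [17] proves APX-hardness for halfspaces in $\mathbb R^4$. The recent work [18] obtains hardness approaching $1-1/e$ for boxes, in a dimension that depends on the accuracy. Neither statement gives the constant of Proposition 3.1 at a fixed number of categories and a fixed tolerance. Revealing digits level by level and taking a union bound over selections, as in Proposition 3.3, is an idea from the lower bounds for points and rectangles in [8], [9].

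The closest algorithmic result is the PTAS of [15] for maximum coverage by halfspaces in $\mathbb R^3$, where one hit per element suffices. Proposition 5.3 allows any fixed number of hits, an additive demand term, and bounded item sizes. Local search for the minimization version of geometric multicover is studied in [19]. Separators for halfspaces built from random samples appear in [20].

## 9 Conclusions

We have classified the approximability of the JCRP with inner-product preferences, equally weighted recommendations, and a fixed number of categories, list length, tolerance and maximum item size. With unambiguous windows and at most four categories, the optimum can be approached arbitrarily closely. With five or more, the structure of the preferences secures one recommendation per user. The other $R-1$ remain as hard as general multi-coverage, and the resulting threshold is $\tau_R$ for every fixed tolerance.
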